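\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Discrete Brunn--Minkowski inequalities via separated pairs]
{Discrete Brunn--Minkowski type inequalities via separated pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Slomka's weighted discrete Brunn--Minkowski inequality and of his entropy inequality for finitely supported measures on $\ZZ^n$. Both concern translation equivariant operations that are monotone in the sense of Knothe. We write the entropy of a monotone step function as an integral over the pairs of points which it separates. The monotone case of the entropy inequality then becomes a pointwise comparison of two integrands, and the general case follows from the chain rule.
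\end{abstract}
\maketitle

\section{Introduction}

Several discrete analogues of the Brunn--Minkowski inequality take the form of an inequality between four functions. They remain under active study, see e.g.\ \cite{CP,Liu}. This note gives a short, self-contained proof of the two main theorems of Slomka \cite{S}, which contain several of these inequalities. Statement and section numbers in \cite{S} refer to its arXiv version.

\subsection{Discrete Brunn--Minkowski inequalities}
Following Halikias, Klartag and Slomka \cite{HKS}, we consider operations $T:\ZZ^n\times\ZZ^n\to\ZZ^n$ with two properties.
\begin{enumerate}[label=(P\arabic*)]
\item \emph{Translation equivariance.} For all $x,y,z$, one has $T(x+z,y+z)=T(x,y)+z$.
\item \emph{Monotonicity in the sense of Knothe.} The group $\ZZ^n$ splits as $G_1\times\dots\times G_d$, with a translation invariant total order on each $G_i$, so that the following holds for $T=(T_1,\dots,T_d)$. The component $T_i(x,y)$ depends only on the first $i$ components of $x$ and $y$, and for all $a,b\in G_1\times\dots\times G_{i-1}$ the map
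\[
T_i^{a,b}(u,v)=T_i\big((a,u),(b,v)\big),\qquad u,v\in G_i,
\]
is non-decreasing in each variable.
\end{enumerate}
Throughout, we write $T_-(x,y)=T(x,y)$ and $T_+(x,y)=x+y-T(x,y)$.

\begin{thm}[{\cite[Theorem 1.2]{S}}]\label{thm:BM}
Assume that $T$ satisfies \textup{(P1)} and \textup{(P2)}, and that $\alpha,\beta,\gamma,\delta$ are positive with $\max\{\alpha,\beta\}\le\min\{\gamma,\delta\}$. If $f,g,h,k:\ZZ^n\to[0,\infty)$ and
\begin{equation}\label{eq:hyp}
f(x)^\alpha g(y)^\beta\le h(T_-(x,y))^\gamma\,k(T_+(x,y))^\delta\qquad\text{for all }x,y\in\ZZ^n,
\end{equation}
then, with sums over $\ZZ^n$ and the convention $0\cdot\infty=0$,
\[
\Big(\sum f\Big)^\alpha\Big(\sum g\Big)^\beta\le\Big(\sum h\Big)^\gamma\Big(\sum k\Big)^\delta .
\]
\end{thm}

The case of equal exponents is \cite[Theorem 1.3]{HKS}. It gives the four functions theorem of Ahlswede and Daykin \cite{AD} when $T$ is the coordinatewise minimum, and the inequality of Klartag and Lehec \cite{KL} when $T(x,y)=\lfloor(x+y)/2\rfloor$.

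\subsection{An entropic version}
For a random variable $Z$ with finitely many values and law $p$, let $S(Z)=-\sum_z p(z)\log p(z)$ be its Shannon entropy. In the notation of \cite{S} this is $-H(p|m_n)$, where $m_n$ is the counting measure on $\ZZ^n$.

\begin{thm}[{\cite[Theorem 1.4]{S}}]\label{thm:ent}
Assume that $T$ satisfies \textup{(P1)} and \textup{(P2)}. Any two finitely supported probability measures $\mu,\nu$ on $\ZZ^n$ have a coupling $(X,Y)$, namely the Knothe coupling of Section \ref{sec:knothe}, for which
\begin{equation}\label{eq:ent}
S(X)+S(Y)\le S(T_-(X,Y))+S(T_+(X,Y)).
\end{equation}
\end{thm}

For $n=1$ and $T(x,y)=\lfloor(x+y)/2\rfloor$, this is due to Gozlan, Roberto, Samson and Tetali \cite[Theorem 8]{GRST}. Madiman, Melbourne and Roberto \cite{MMR} prove a related entropy inequality for the coordinatewise minimum and maximum in Euclidean space.

Both \cite{GRST} and \cite{S} reach \eqref{eq:ent} through the stronger inequality
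\begin{equation}\label{eq:ratio}
\sum_{(x,y)\in\supp\pi}\frac{\kappa_-(T_-(x,y))\,\kappa_+(T_+(x,y))}{\mu(x)\,\nu(y)}\,\pi(x,y)\le1,
\end{equation}
where $\pi$ is the law of $(X,Y)$ and $\kappa_\pm$ is the law of $T_\pm(X,Y)$. Their arguments analyze, case by case, how the fibers of $T_-$ and $T_+$ meet in $\supp\pi$. The proof in \cite{HKS} does not use couplings. It derives an ``exclusion'' property of $T$, and uses it to compare the convolutions $f*g$ and $h*k$ by induction over finite sets.

Our proof needs neither the analysis of fibers nor that induction. Its new step is to apply the identity
\[
S(Z)=\iint_{0<s<t<1}\frac{\ind{Z(s)\ne Z(t)}}{t-s}\,ds\,dt,
\]
valid for monotone step functions $Z$ on $(0,1)$, to all four terms of \eqref{eq:ent}. When $d=1$, the inequality then holds for each pair $s<t$ separately.

The identity is an exercise in calculus, and we claim no priority for it. Measuring a partition by the pairs it separates is the idea behind Ellerman's logical entropy \cite{E}, where all pairs have the same weight. The remaining ingredients are known. Lemma \ref{lem:sep} restates the observation in \cite[Lemma 2.2]{S}. Tensorization along the coupling of Knothe \cite{K} is standard, see e.g.\ \cite{GRST14}. The passage from entropies to sums is the duality argument of \cite{GRST,S}. We prove all of these below, and assume only Jensen's inequality and the basic properties of conditional entropy.

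Sections \ref{sec:mono} and \ref{sec:gen} prove Theorem \ref{thm:ent}, and Section \ref{sec:BM} deduces Theorem \ref{thm:BM}. Section \ref{sec:ratio}, which these proofs do not use, concerns the auxiliary assertion \cite[Theorem 1.5]{S} that some coupling satisfies \eqref{eq:ratio}. We reprove it for $d=1$, and show that the coupling proposed in \cite{S} can violate it for $d=2$. We do not prove that assertion for $d\ge2$.

\section{The monotone case}\label{sec:mono}

In this section $G$ is an abelian group with a translation invariant total order $\preceq$, and $T:G\times G\to G$ is translation equivariant and non-decreasing in each variable. Translating $(x,y)$ by $-x-y$ shows that $T_+(x,y)=-T(-y,-x)$. Hence $T_+$ has the same two properties as $T_-=T$.

\subsection{The monotone coupling}
Let $\mu,\nu$ be finitely supported probability measures on $G$. View $(0,1)$ with Lebesgue measure as a probability space. Let $X,Y:(0,1)\to G$ be the non-decreasing step functions with laws $\mu$ and $\nu$, that is,
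\[
X(t)=\min\big\{x\in\supp\mu:\ \mu\{z:z\preceq x\}\ge t\big\},
\]
and likewise for $Y$. The pair $(X,Y)$ is the \emph{monotone coupling} of $\mu$ and $\nu$.

\begin{prop}\label{prop:mono}
The monotone coupling satisfies \eqref{eq:ent}.
\end{prop}

\subsection{Separated pairs}

\begin{lem}\label{lem:sep}
If $x\preceq x'$ and $y\preceq y'$, then
\[
\ind{x\ne x'}+\ind{y\ne y'}\le\ind{T_-(x,y)\ne T_-(x',y')}+\ind{T_+(x,y)\ne T_+(x',y')}.
\]
\end{lem}

\begin{proof}
If the left side is $1$, then $x+y\ne x'+y'$. Since $T_-(x,y)+T_+(x,y)=x+y$, at least one of $T_-,T_+$ changes its value. If the left side is $2$, then $z=\min\{x'-x,y'-y\}\succ0$, and both change:
\[
T_\pm(x',y')\succeq T_\pm(x+z,y+z)=T_\pm(x,y)+z\succ T_\pm(x,y).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:int}
If $Z:(0,1)\to G$ is non-decreasing and takes finitely many values, then
\[
S(Z)=\int_0^1\!\!\int_s^1\frac{\ind{Z(s)\ne Z(t)}}{t-s}\,dt\,ds .
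\]
\end{lem}

\begin{proof}
The level sets of $Z$ are intervals. Let $p_j$ be their lengths and $b_j$ their right endpoints. For $s$ in the interior of the $j$-th interval, the inner integral is
\[
\int_{b_j}^1\frac{dt}{t-s}=\log(1-s)-\log(b_j-s).
\]
Since $\int_0^p\log r\,dr=p\log p-p$ and $\sum_jp_j=1$, integration in $s$ gives
\[
-1-\sum_j(p_j\log p_j-p_j)=S(Z).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:mono}}
The four functions $X$, $Y$, $A=T_-(X,Y)$ and $B=T_+(X,Y)$ are non-decreasing on $(0,1)$. For $s<t$, Lemma \ref{lem:sep} gives
\[
\ind{X(s)\ne X(t)}+\ind{Y(s)\ne Y(t)}\le\ind{A(s)\ne A(t)}+\ind{B(s)\ne B(t)}.
\]
Divide by $t-s$, integrate, and apply Lemma \ref{lem:int} to each term. \qed

\section{The general case}\label{sec:gen}

\subsection{The Knothe coupling}\label{sec:knothe}
Use the decomposition in (P2), and write $x_{<i}=(x_1,\dots,x_{i-1})$. Let $\mu_i(\cdot\,|\,a)$ be the conditional law of $x_i$ given $x_{<i}=a$ under $\mu$, and define $\nu_i(\cdot\,|\,b)$ in the same way. We construct $(X_i,Y_i)$ successively for $i=1,\dots,d$. Put $W_i=(X_{<i},Y_{<i})$. Given $W_i=(a,b)$, draw $(X_i,Y_i)$ from the monotone coupling of $\mu_i(\cdot\,|\,a)$ and $\nu_i(\cdot\,|\,b)$.

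The conditional law of $X_i$ given $W_i$ is $\mu_i(\cdot\,|\,X_{<i})$, which depends on $X_{<i}$ alone. Therefore $X$ has law $\mu$ and $S(X_i\,|\,W_i)=S(X_i\,|\,X_{<i})$. The same holds for $Y$ and $\nu$.

\subsection{Proof of Theorem \ref{thm:ent}}
Put $A=T_-(X,Y)$ and $B=T_+(X,Y)$. On the event $W_i=(a,b)$ we have $A_i=T_i^{a,b}(X_i,Y_i)$ and $B_i=X_i+Y_i-A_i$. The operation $T_i^{a,b}$ is non-decreasing by (P2), and translation equivariant by (P1) with $z\in G_i$. Applying Proposition \ref{prop:mono} on each such event and averaging, we get
\begin{align*}
S(X_i\,|\,X_{<i})+S(Y_i\,|\,Y_{<i})&=S(X_i\,|\,W_i)+S(Y_i\,|\,W_i)\\
&\le S(A_i\,|\,W_i)+S(B_i\,|\,W_i)\\
&\le S(A_i\,|\,A_{<i})+S(B_i\,|\,B_{<i}).
\end{align*}
The last step holds because $A_{<i}$ and $B_{<i}$ are functions of $W_i$, and further conditioning cannot increase entropy. Summing over $i$ and using the chain rule gives \eqref{eq:ent}. \qed

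\section{Proof of Theorem \ref{thm:BM}}\label{sec:BM}

Suppose that $Z$ has a finitely supported law $p$ and that $\varphi>0$ on $\supp p$. By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\EE\log\varphi(Z)+S(Z)=\EE\log\frac{\varphi(Z)}{p(Z)}\le\log\sum_{\supp p}\varphi ,
\end{equation}
with equality if $p$ is proportional to $\varphi$ on $\supp p$.

We may assume that neither $f$ nor $g$ vanishes identically. Fix non-empty finite sets $U\subseteq\{f>0\}$ and $V\subseteq\{g>0\}$. Let $\mu$ and $\nu$ be the probability measures proportional to $f$ on $U$ and to $g$ on $V$. Take $(X,Y)$ from Theorem \ref{thm:ent}, and put $A=T_-(X,Y)$, $B=T_+(X,Y)$. By \eqref{eq:hyp}, $h(A)$ and $k(B)$ are positive, and
\[
\alpha\,\EE\log f(X)+\beta\,\EE\log g(Y)\le\gamma\,\EE\log h(A)+\delta\,\EE\log k(B).
\]
Entropies are non-negative, so with $c=\max\{\alpha,\beta\}\le\min\{\gamma,\delta\}$ we also have
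\[
\alpha S(X)+\beta S(Y)\le c\,\big(S(X)+S(Y)\big)\le c\,\big(S(A)+S(B)\big)\le\gamma S(A)+\delta S(B).
\]
Add these two inequalities and apply \eqref{eq:gibbs}, which is an equality for $(X,f)$ and $(Y,g)$. This yields
\[
\alpha\log\sum_Uf+\beta\log\sum_Vg\le\gamma\log\sum h+\delta\log\sum k .
\]
Taking the supremum over $U$ and $V$ proves the theorem. \qed

\section{A remark on inequality \eqref{eq:ratio}}\label{sec:ratio}

\subsection{The monotone case}
In the setting of Section \ref{sec:mono}, the monotone coupling satisfies \eqref{eq:ratio}. This is \cite[Proposition 2.1]{S}, which extends \cite[Theorem 9]{GRST}. The argument there can be shortened as follows.

The support of $\pi$ is a chain. By Lemma \ref{lem:sep}, any two of its points in the same fiber of $T_-$, or of $T_+$, share a coordinate. Hence on each such fiber one of the two coordinates is constant. Fix a non-empty fiber $L=\supp\pi\cap\{T_-=a\}$. By symmetry, suppose that its first coordinate is constant, equal to $x$. For $(x,y)\in L$ and $b=x+y-a$, we claim that
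\[
\kappa_+(b)\,\pi(x,y)\le\nu(y)\,\PP(X=x,B=b),\qquad\text{where }B=T_+(X,Y).
\]
Indeed, if $X$ is constant on $\{B=b\}$, then $\kappa_+(b)=\PP(X=x,B=b)$ and $\pi(x,y)\le\nu(y)$. Otherwise $Y$ is constant there, so $\kappa_+(b)\le\nu(y)$, while $\pi(x,y)\le\PP(X=x,B=b)$.

Distinct points of $L$ give distinct values of $b$, so the probabilities $\PP(X=x,B=b)$ sum to at most $\mu(x)$. Thus $L$ contributes at most $\kappa_-(a)$ to the left side of \eqref{eq:ratio}. Summing over $a$ proves \eqref{eq:ratio}.

\subsection{The Knothe coupling}
In \cite[Section 3.2]{S}, inequality \eqref{eq:ratio} is extended to the Knothe coupling by factorizing $\kappa_-$ into conditional laws given $W_i$, and similarly for $\kappa_+$. However, the disintegration of $\kappa_-$ conditions on $A_{<i}$, which may carry less information than $W_i$. In Section \ref{sec:gen} this difference works in our favor. For \eqref{eq:ratio} it does not, as the following example shows.

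Take $T(x,y)=\lfloor(x+y)/2\rfloor$ on $\ZZ\times\ZZ$, let $0<\varepsilon<1/9$, and set
\[
\mu=\varepsilon\delta_{(0,0)}+(1-\varepsilon)\delta_{(0,1)},\qquad
\nu=\tfrac13\big(\delta_{(0,-1)}+\varepsilon\delta_{(1,0)}+(1-\varepsilon)\delta_{(1,1)}+\delta_{(2,-1)}\big).
\]
The support of the Knothe coupling contains the following three pairs:
\[
\begin{array}{ccccc}
x&y&\pi(x,y)&T_-(x,y)&T_+(x,y)\\ \hline
(0,1)&(0,-1)&(1-\varepsilon)/3&(0,0)&(0,0)\\
(0,0)&(1,0)&\varepsilon/3&(0,0)&(1,0)\\
(0,1)&(2,-1)&(1-\varepsilon)/3&(1,0)&(1,0)
\end{array}
\]
Hence $\kappa_-(0,0)\ge1/3$ and $\kappa_+(1,0)\ge1/3$. The middle pair alone contributes at least
\[
\frac{1/9}{\varepsilon\cdot\varepsilon/3}\cdot\frac{\varepsilon}{3}=\frac1{9\varepsilon}>1
\]
to \eqref{eq:ratio}. So the derivation of Theorem \ref{thm:ent} in the arXiv version of \cite{S} has a gap for $d\ge2$, which the proof above avoids. We have not examined the journal version. We do not know whether some other coupling always satisfies \eqref{eq:ratio}.

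\end{document}
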